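# Exponentially slow local search for single row facility layout with perturbed flows and random starts

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Single row facility layout; Local search; Smoothed analysis

## Abstract

A best insertion move for the single row facility layout problem (SRFLP) can be found in $O(n^2)$ time. We ask how many such moves are needed when the flows are noisy and the initial layout is random. We construct instances with $n$ unit-length facilities in which every flow is drawn independently and uniformly from its own real interval of inverse polynomial length. With high probability, best-improvement insertion search takes $2^{n^{\Omega(1)}}$ iterations on them from all but an $O(1/n)$ fraction of the initial layouts. Neither the start nor the moves are chosen by an adversary who has seen the noise. Instead, the instance makes the search measure the noise and cancel it, and each gain in precision enables the computation needed for the next.

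## 1. Introduction

In the *single row facility layout problem* (SRFLP), $n$ facilities are placed side by side so as to minimize

$$F(p)=\sum_{u<v}w_{uv}d_{uv}. \tag{1}$$

Here $p$ is a permutation, $W=(w_{uv})$ is a symmetric flow matrix, and $d_{uv}$ is the distance between the centers of $u$ and $v$. We need only unit lengths and zero clearances, so $d_{uv}$ is a difference of positions.

Many successful SRFLP heuristics rely on *best-improvement insertion search*. In each iteration it relocates one facility so as to reduce (1) the most, and it stops when no reduction is possible. Kothari and Ghosh (2013) implemented an iteration in $O(n^3)$ time. Palubeckis (2015) reduced this to $O(n^2)$ in his algorithms LS2 and LS3, which he ran from random permutations. These results leave the number of iterations open.

Exponential worst cases are known for many local searches (Schäffer & Yannakakis, 1991; Heimann, Hoang, & Hougardy, 2026), but they use exponentially precise data. Smoothed analysis (Spielman & Teng, 2004) asks whether slow behavior survives a little noise. It gives polynomial bounds for Euclidean 2-opt (Englert, Röglin, & Vöcking, 2014) and for Max-Cut flips on complete graphs (Angel, Bubeck, Peres, & Wei, 2017). It also gives a quasi-polynomial bound for swaps in the partitioning of complete graphs (Chen, Guo, Vlatakis-Gkaragkounis, & Yannakakis, 2023). Roughgarden (2019) raised the possibility that every natural local search is polynomial in this sense.

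The closest negative result is due to Michel and Scott (2024). On certain sparse graphs with random weights, 3-FLIP for Max-Cut has executions of length $2^{\Omega(\sqrt n)}$ from a random cut. Those executions are selected with knowledge of the weights. The authors observe that the greedy rule avoids them, and they leave specific pivot rules and dense instances open. Christ and Yannakakis (2023) obtained smoothed lower bounds for policy iteration, where products of transition probabilities supply exponentially small quantities. No such source exists in (1), which is linear in the flows with small integer coefficients.

We prove that noise and a random start together do not make the standard SRFLP algorithm polynomial.

**Theorem 1.** *There are constants $\varepsilon>0$ and $A$ such that, for every sufficiently large $n$, there are intervals $I_{uv}\subseteq[0,1]$ of length at least $n^{-A}$ with the following property. Take $n$ facilities of unit length, and draw the flows $w_{uv}$ independently and uniformly from $I_{uv}$. With probability $1-O(n^{-\varepsilon})$, best-improvement insertion search performs at least $2^{\lfloor n^\varepsilon\rfloor}$ iterations from all but a fraction $40/n$ of the initial permutations.*

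We know of no earlier superpolynomial bound of this kind, with a standard pivot rule and a start independent of the noise, for an objective that is linear in fully perturbed data with polynomially bounded integer coefficients.

The difficulty is that $0\le F\le n^3$, so almost all iterations of a long run must have exponentially small gains. A layout chosen independently of the noise is exponentially unlikely to admit such a move. The search must therefore find special layouts by itself, which involves solving subset sum problems with unknown data.

We make the search execute a polynomial-time program, using gains too large for the noise to affect. The program measures the noise by observing which of two moves is preferred. It then cancels the noise in one part of the row. That part can now perform a long computation with tiny gains, and the computation is used to cancel the noise more accurately in another part.

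Several ingredients are borrowed. Michel and Scott (2024) used the random subset sums of Lueker (1998) to create small gains. Combining small sums level by level follows Karmarkar and Karp (1982). Averaging a quantizer over offsets follows Cottini, Gatti, and Svelto (1963). Counters and intermediate states for steepest ascent appear in Cohen, Cooper, Kaznatcheev, and Wallace (2020) and Kaznatcheev and van Marle (2024).

Section 2 encodes Boolean variables in a layout. Section 3 builds the instance, and Section 4 gives the program and proves Theorem 1. Section 5 concludes. Two proofs are deferred to Appendix A.

## 2. Preliminaries

Since $\sum_{u<v}d_{uv}$ is constant, adding a constant to all flows does not affect the search. Neither does positive scaling. We may therefore use signed, polynomially bounded flows and normalize at the end. Mirror images are identified. Ties between moves have probability zero and are ignored.

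We use layouts of the form
$$o,\quad \text{core},\quad f',\ f,\ o^*,$$
where $o,f',f,o^*$ are four special facilities. The core consists of *switches*, which are single facilities, and a fixed sequence of *bricks*, which are ordered pairs of adjacent facilities.

Each switch $r$ owns two gaps between consecutive bricks, called its *sites* $a_r<b_r$. No gap is owned twice. The *span* of $r$ is $[a_r,b_r]$. Two spans *cross* if they intersect and neither contains the other. For a binary vector $y$, the layout $p(y)$ puts $r$ at $a_r$ if $y_r=0$ and at $b_r$ if $y_r=1$. A flip of $y_r$ is an insertion move.

For a symmetric matrix $\xi$, let $F_\xi(y)$ be the cost of $p(y)$ under flows $\xi$, written as a multilinear polynomial.

**Proposition 1.**

*(a) $F_\xi$ has degree at most three. No monomial contains two switches with disjoint spans. In no cubic monomial does one span lie inside both others.*

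*(b) Suppose the span of $t$ lies inside that of $r$ and crosses no span. Then the coefficient of $y_ry_t$ is $2\sum_v(\xi_{rv}-\xi_{rt})$, summed over the facilities $v$ strictly inside the span of $t$.*

*(c) If $a_r<a_t<a_c<b_r<b_c<b_t$, the coefficient of $y_ry_ty_c$ is $2(\xi_{rt}-\xi_{tc})$.*

**Proof.** The distance $d_{uv}$ is one plus the number of facilities between $u$ and $v$. Up to a constant, $F_\xi$ is therefore the sum, over all triples, of the flow between the two outer members. This bounds the degree.

If $r$ is always left of $t$, the term of $\{r,t,v\}$ is affine in the indicators of "$v$ is left of $r$" and "$v$ is right of $t$". Neither indicator involves both $y_r$ and $y_t$. If one span lies inside the other two, its switch does not affect the order of the triple. This proves (a).

In (b), the order of $\{r,t,v\}$ depends on $y_t$ only for the stated $v$. Raising $y_t$ then changes the term by $\xi_{rt}-\xi_{rv}$ if $y_r=0$, and by the opposite amount if $y_r=1$.

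In (c), raising $y_c$ leaves the term of $\{r,t,c\}$ unchanged if $y_r=0$. If $y_r=1$, it changes the term by $\xi_{tc}-\xi_{rt}$ when $y_t=0$, and by the opposite amount when $y_t=1$. □

Call the following monomials *available*:

- $1$ and $y_r$;
- $y_ry_t$, when the two spans intersect;
- $y_ry_ty_c$ as in (c), when only the span of $r$ crosses that of $c$.

**Proposition 2.** *Let $H$ be a combination of available monomials with polynomially bounded coefficients, and fix a polynomial bound on the entries of $\xi$. There is a polynomially bounded matrix $W^0$, independent of $\xi$, with the following property.*

*Start best-improvement insertion search for $W^0+\xi$ from any layout with no special facility in the first five or last five positions. It reaches $p(0)$, and from then on performs steepest single-flip descent on $H+F_\xi$.*

**Proof.** We define seven criteria. Each is an affine function of the distances that has the stated meaning whenever the preceding criteria are at their minima. Put $x_v=1+d_{ov}$ and
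$$\Lambda_1=n-1-d_{oo^*},\qquad \Lambda_2=d_{of'}+d_{f'f}-d_{of},$$
$$\Lambda_3=(x_{f'}-2)(n-2-x_{f'}),\qquad \Lambda_4=(x_f-3)(n-1-x_f).$$
When $o$ is first, $\sum_u d_{uv}=x_v^2-(n+1)x_v+n(n+1)/2$, so $\Lambda_3$ and $\Lambda_4$ have affine expressions.

These four criteria have minimum zero, attained in exactly three arrangements:
$$(o,f',f,\text{core},o^*),\qquad(o,f',\text{core},f,o^*),\qquad(o,\text{core},f',f,o^*),$$
with the core in any order. The quantities $y_f=(x_f-3)/(n-4)$ and $y_{f'}=(x_{f'}-2)/(n-4)$ indicate whether $f$ and $f'$ are right of the core.

Let $\pi_u$ be the rank of $u$ within the core, and $\pi^0_u$ its rank in $p(0)$. Put $\alpha_u=(n-3)/2-\pi_u^0$ and $\ell=\sum_u\alpha_u(\pi_u-\pi_u^0)$. Transposing an adjacent inverted pair reduces $\ell$ by a positive integer. Hence $\ell$ is a nonnegative integer that vanishes only for $\pi=\pi^0$. Set
$$\Lambda_5=\ell\,(1+y_f-2y_{f'})-(y_f+y_{f'})/4.$$
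Since $\sum_u\alpha_u=0$, we have $y_v\sum_u\alpha_u\pi_u=\frac12\sum_u\alpha_u(d_{ou}-d_{vu})$ for $v=f,f'$. So $\Lambda_5$ is affine in the distances. Its values in the three arrangements are $\ell$, $2\ell-1/4$ and $-1/2$.

Let $\Lambda_6$ be the sum of $2d_{zz'}+d_{oz}-d_{oz'}-1$ over all bricks $(z,z')$. Each summand is nonnegative and vanishes exactly when $z'$ immediately follows $z$. In that case $(1+d_{rz}-d_{rz'})/2$ indicates that $r$ is right of the brick. Differences of these indicators detect whether $r$ occupies a given site. They express $y_r$, and also the number $\Lambda_7$ of switches that are at neither of their sites.

Next we express $H$ on the layouts $p(y)$. Suppose a site of $t$ lies inside the span of $r$, between brick members $z$ and $z'$. Then $d_{rz}-d_{rz'}$ equals $(2y_r-1)(2-y_t)$ or $(2y_r-1)(1+y_t)$, which expresses $y_ry_t$. For an available cubic monomial, Proposition 1 shows that $d_{tc}$ is $-2y_ry_ty_c$ plus available monomials of lower degree. Thus $H$ agrees with an affine function $\widetilde H$ of the distances.

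Let $W^0$ be the coefficient matrix of $\widetilde H+\sum_{i=1}^7L^{8-i}\Lambda_i$. The criteria are polynomially bounded and have a common denominator $O(n)$. For a sufficiently large polynomial $L$, layouts are therefore compared lexicographically by the criteria first.

The first two moves take $o$ and $o^*$ to opposite ends, since moving any other facility improves $\Lambda_1$ by at most one. The third takes $f'$ to position 2, the only move that makes $\Lambda_1=\Lambda_2=\Lambda_3=0$. If $\ell>0$, the fourth takes $f$ to position 3. While $\ell>0$, moving $f$ to the right end would increase $\Lambda_5$, so the search sorts the core. When $\ell=0$, first $f$ and then $f'$ move right, giving $p(0)$.

At any $p(y)$ all criteria are minimal. The only insertions that preserve them are flips, because a relocated brick member must return to its place beside its partner. □

The excluded initial layouts form a fraction at most $40/n$. From now on we work with flips.

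## 3. A programmable instance

Put $m=\lfloor n^\varepsilon\rfloor$. The exponent in $\mathrm{poly}(m)$ never depends on $\varepsilon$, which is chosen last. Section 4.1 supplies integer constants $\kappa$ and $C$. Define
$$k=6C,\quad S=m^3,\quad M=m^{2k+3},\quad R=mM,\quad N=m^2R^4,\quad \delta_g=20M2^{-kg}.$$
The index $g$ runs from $g_0=\lceil A_0\log m\rceil$ to $m$, where $A_0$ is a sufficiently large constant.

### 3.1. Machines and coins

A *coin* is a pair of switches $c,c'$, with the span of $c'$ inside that of $c$. It is *off* if both are 0 and *on* if both are 1. A *bank* is a set of coins. Consecutive sites are separated by one brick. Spare bricks, and one unused switch if parity requires it, bring the number of facilities to $n$.

The core contains the following parts in disjoint stretches.

**Machines.** For each $g_0<g\le m$ there is a machine with groups $G_1,\ldots,G_S$ of $\kappa$ switches. If $\mathcal A_j$ and $\mathcal B_j$ denote the left and right sites of $G_j$, their order is
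$$\mathcal A_1,\mathcal A_2,\mathcal B_1,\mathcal A_3,\mathcal B_2,\ldots,\mathcal A_S,\mathcal B_{S-1},\mathcal B_S.$$
Each $G_j$ has a *linear bank*. Its coins have pairwise disjoint spans, in a stretch covered by all of $G_j$ and by no other group. Each $r\in G_j$ with $j<S$ has a *quadratic bank*. Its switches are nested around $b_r$ and enclose no other site of a group.

**The reference.** A switch $\rho$ spans one brick. The switches of the *reference bank* are nested around it.

**The idle switch.** A switch $\iota$ spans one brick.

Write $E_0=H_0+F_\xi$, where $H_0$ is specified below. A machine state is *proper* if at most one switch of each group is 1. Fix all variables outside the groups of a machine. By Proposition 1(a), on its proper states
$$E_0=\text{const}+\sum_rU_ry_r+\sum_{j<S}\ \sum_{r\in G_j,\ t\in G_{j+1}}J_{rt}y_ry_t. \tag{2}$$
Let $\Delta_u$ be the change in $E_0$ caused by flipping $u$. For $\rho$ we always mean the flip from 0 to 1.

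The *value* of a coin is the change that turning it on causes in the following quantity:

- $(U_r)_{r\in G_j}$, for the linear bank of $G_j$;
- $(J_{rt})_{t\in G_{j+1}}$, for the quadratic bank of $r\in G_j$;
- $\Delta_\rho$, for the reference bank.

By Proposition 1(a), values do not depend on other coins, so they add. Moreover, $J_{rt}$ depends on no bank except that of $r$. Once the quadratic banks are set, $U_r$ depends on no bank except that of its group.

There are two kinds of coins. A *fixed coin* receives a prescribed value through multiples of the available monomials $y_ry_c$, $y_ry_ty_c$ or $y_\rho y_c$, respectively. These terms make up $H_0$.

For a *random coin of width $\omega$*, we draw the entries $\xi_{rc}$, $\xi_{tc}$ or $\xi_{\rho c}$, respectively, uniformly from symmetric intervals. By Proposition 1(b,c), they enter the value with coefficients $-14$, $-2$ and $-4$. We scale the intervals so that each coordinate of their contribution is uniform on $[-\omega,\omega]$.

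All remaining entries of $\xi$, except $\xi_{o\rho}$, are uniform on $[-n^{-5},n^{-5}]$. We call them *narrow* and condition on them throughout. They contribute at most $n^{-2}$ to any cost. The values of the random coins are then independent and uniform on their cubes, shifted by $O(n^{-2})$.

Each machine bank has $M$ random coins of width 3. It also has fixed coins of values $\pm2^i$ times each unit vector, for $1\le2^i\le n_1^4$, where $n_1=mSM$ bounds the number of facilities in a machine. With its bank off, a coefficient in (2) is $O(n_1^3)$, so it lies within the range of these fixed coins.

The reference bank contains:

- *ruler $g_0$*, consisting of fixed coins $\pm2^i\delta_{g_0}$, $i\ge0$, of absolute value at most $8R$;
- *ruler $g$* for each $g>g_0$, consisting of $M$ random coins of width 3 and $5R$ fixed coins of each value $\pm1$;
- for each $g$, a set of $N$ *dither pairs*, each consisting of two random coins of width $R$;
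- *tare coins*, specified next.

Let $\theta_0$ be $\Delta_\rho$ at $y=0$. Apart from narrow terms, it is $2\xi_{o\rho}$ minus half the sum of the values of the random reference coins. That sum is bounded by $B=3m(M+NR)$. Draw $2\xi_{o\rho}$ uniformly from $[-mB,mB]$. The joint law of $\theta_0$ and the coin values is then within total variation distance $1/m$ of one in which $\theta_0$ is independent of the coins. We assume this independence, at a cost of $1/m$ in probability.

Choose $\Theta=\mathrm{poly}(m)$ exceeding $|\theta_0|+|\Delta_u|+10$ for every proper machine flip and for $u=\iota$. There are $2\Theta$ fixed tare coins of each value $\pm1$.

### 3.2. The controller

We add two more families of switches. *Events* are nested with one another in a separate stretch. *Wires* are nested with one another and enclose all the other switches. By Proposition 1(a), $\Delta_u$ is affine in the wire variables whenever $u$ is a group switch, $\rho$ or $\iota$.

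A *program* is a deterministic algorithm that may use the following operations.

1. **Set** a coin, a group switch, $\rho$ or $\iota$, keeping all machines proper.
2. **Read** a group switch.
3. **Race** a proper flip of a group switch $u$, or a flip of $u=\iota$, against the flip of $\rho$ from 0 to 1. Two wires belong to this race, and the program chooses to raise the first, the second or both. It learns the sign of $\Delta_u-\Delta_\rho$ with exactly those wires raised.
4. **Run** a machine. With all wires at 0, the machine performs steepest descent on (2) through proper states until one of two designated switches becomes 1. The program learns which. This operation is used only when the descent does reach such a state.

A run may disturb $\rho$, $\iota$ and the groups of other machines, but no coin. The program resets these variables before using them.

**Proposition 3.** *For every program of running time $\mathrm{poly}(m)$, there are $\mathrm{poly}(m)$ events and wires and a polynomial $H_1$ such that steepest descent on $E_0+H_1$ from $0$ executes the program. The polynomial $H_1$ uses available monomials, has polynomially bounded coefficients, and does not depend on $\xi$.*

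**Proof.** Choose a polynomial $P\ge100n$ that exceeds $100n$ times the largest possible variation of $E_0$. Write $[u,\sigma]$ for the indicator of $y_u=\sigma$.

A *push wire* $p$ has one or two targets $(u,\sigma)$. We provide one for each set operation, targeting both members in the case of a coin. We provide two for each race, each targeting the outcomes of both competing flips. There is also a *sensor wire* for each pair $(u,\sigma)$, where $u$ is a group switch, $\rho$ or $\iota$. Include in $H_1$:

- $P^2(y_c+y_{c'}-2y_cy_{c'})$ for every coin;
- $P^2y_ry_t$ for every two switches of one group;
- $y_p\bigl(P^4-P^3\sum_{\text{targets}}[u,\sigma]\bigr)$ for every push wire;
- $P^4y_p(4-3[u,\sigma])$ for the sensor $p$ of $(u,\sigma)$;
- $2P^4y_py_{p'}$ for every two sensors.

These terms keep the wires at 0. To *activate* a wire means to add $-2P^4y_p$. An activated push wire rises. An activated sensor rises exactly when its condition holds and no other sensor is raised.

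Each operation is an *experiment*: activate a set $Y$ of at most two push wires and two sensors $p_0,p_1$, record which sensor rises, and deactivate $Y$. A set operation uses the two sensors of a switch that is not being pushed. A read, race or run uses the sensors of its two outcomes.

Unroll the program into a fixed sequence of NOR gates and conditional experiments. At each point where it may request an operation, list all possible experiments, each conditional on a computed bit. The sequence has length $\mathrm{poly}(m)$.

Each step $t$ has two events $z_{t0},z_{t1}$, and $z_{t1}$ is its output bit. With $Z_t=z_{t0}+z_{t1}$ and $Z_0=1$, add
$$P^5\bigl(3z_{t0}z_{t1}+Z_t(1-Z_{t-1})\bigr)-z_{t0}s_{t0}-z_{t1}s_{t1}.$$
A gate takes one step and an experiment takes three. The scores are as follows, where $\gamma,\gamma'$ are earlier output bits and $\gamma$ is the condition of the experiment.

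| Step | $s_{t1}$ | $s_{t0}$ |
|---|---|---|
| NOR | $P(1-2\gamma-2\gamma')$ | $P(2\gamma+2\gamma'-1)$ |
| Activate | $P(2\gamma-1)+2P^4\sum_{p\in Y}y_p$ | $P(1-2\gamma)$ |
| Record | $P(2y_{p_1}-1)$ | $P(2y_{p_0}+1-2\gamma)$ |
| Deactivate | $P(2\gamma-1)+2P^4\bigl((\lvert Y\rvert-1)\gamma-\sum_{p\in Y}y_p\bigr)$ | $P(1-2\gamma)$ |

Suppose exactly one event is raised in each of the first $t$ steps, and none later. The $P^5$ terms permit only raising an event of step $t+1$ or lowering that of step $t$. The latter will not be improving, since its score remains at least $P$ until the next event rises.

At a gate, only the correct event has positive score. In an experiment with $\gamma=0$, the three events with second index 0 rise in turn.

If $\gamma=1$, the activation event rises first. Wire moves then gain about $P^4$, pushed flips gain order $P^3$, and events gain order $P$. They take priority in this order. The recording step waits for a sensor. At deactivation exactly $|Y|-1$ wires are raised, so the score is $P$. This event cancels the activation terms, and the wires return to 0 before the next step. The forces left on wires by recording events total $O(nP)$ and affect none of these decisions.

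In a race, the chosen push wires rise before either flip. Both flips receive exactly the same gain from $H_1$, so the one with smaller $\Delta$ goes first. Its sensor then rises before the other flip and blocks the other sensor.

Unpushed coins cannot move, and improper states cannot arise, because of the $P^2$ terms. Moves whose gain comes only from $E_0$ are chosen only while a run is waiting for its sensor. Such moves in other stretches do not change (2) for the running machine. Its own moves therefore follow steepest descent. □

## 4. Self-calibration

### 4.1. Two tools

All norms are maximum norms. A *solver for length $K$* receives at most $K$ integer vectors, a target and a tolerance. It returns the lexicographically first subset whose sum differs from the target by less than the tolerance, or reports that none exists.

Fix a Turing machine $\mathcal T$ that does this, in any dimension, by trying all subsets in linear space. Our inputs have length $O(m^2)$, so $\mathcal T$ needs fewer than $S-3$ cells and at most $2^K\mathrm{poly}(m)$ steps.

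**Proposition 4.** *For every fixed one-tape Turing machine there is a constant $\kappa$ with the following property. For all $S$ and $T$ there is a polynomial $\mathcal E$ of form (2), with integer coefficients $O(ST)$, whose steepest descent through proper states simulates every computation using at most $T$ steps and $S-3$ cells.*

*The simulation starts from an encoding of the input and makes at least one flip per step. It ends by raising one of two designated switches, with the output encoded in the state. Until then, the chosen flip gains at least 1, and at least 1 more than any other proper flip.*

We take the constant $\kappa$ belonging to $\mathcal T$. The next proposition obtains $kg$ bits of precision from a solver for length $Cg$. It is essential that $C$ does not depend on $k$.

**Proposition 5.** *There is an integer $C=C(\kappa)\ge1$ such that the following holds for every fixed $k$, in each dimension at most $\kappa$. Let $2\le g\le m$ and $M=m^{2k+3}$. Let $v_1,\ldots,v_M$ be independent, each uniform on an axis-parallel cube of side at most 7 containing all points of norm at most 2.*

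*A deterministic algorithm, given the vectors $\lfloor2^{kg}v_i\rfloor$ and a solver for length $Cg$, has the following property with probability $1-\mathrm{poly}(m)2^{-g}$. For every target $\tau$ with $\|\tau\|<1$, given as $\lfloor2^{kg}\tau\rfloor$, it finds in $\mathrm{poly}(m)$ time a subset of the $v_i$ whose sum is within $2M2^{-kg}$ of $\tau$.*

Both propositions are proved in Appendix A.

### 4.2. Measuring more finely than the ruler

Ruler $g$ is *calibrated with unit $\lambda$* if, for every integer $i$ with $|i|\delta_g\le4R$, the program can find a subset of its coins whose total value $t_i$ satisfies
$$|\lambda t_i-i\delta_g|\le\delta_g/4. \tag{3}$$
The program need not know $\lambda$.

**Proposition 6.** *Suppose ruler $g<m$ is calibrated with unit $\lambda\in[0.9,1.1]$, and $\lambda$ and the $t_i$ are independent of the dither pairs of index $g$. There is a number $\lambda'$, determined by $\lambda$, the $t_i$ and the narrow flows, such that $|\lambda'-\lambda|\le\delta_g$ and the following holds with probability at least $1-2^{-m}$. Using $\mathrm{poly}(m)$ operations, the program can determine:*

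*(a) $\lambda'$ times the value of any tare coin or coin of ruler $g+1$, within $O(\delta_g/R^2)$, using only races of $\iota$;*

*(b) $\lambda'U_r$ and $\lambda'J_{rt}$ for machine $g+1$, with any setting of its coins and all wires at 0, within $O(\Theta\delta_g)$.*

**Proof.** Write $\delta=\delta_g$. For $|x|\le2R+11$ put
$$q(x)=\delta\max\{i:t_i<x\},\qquad e(x)=q(x)-\lambda x.$$
By (3), $|e|\le2\delta$. Extend $e$ by zero outside this range.

Consider a race whose value $\Delta_u-\Delta_\rho$ is $\theta\in[-10,10]$ when ruler $g$ and the dither pairs are off. Turning on pair $j$ changes this to $\theta+X_j$. The $X_j$ are independent. Each has the triangular density $\varphi$ on $[-2R,2R]$, shifted by $O(n^{-2})$. Setting the ruler to $t_i$ subtracts $t_i$, so binary search determines $q(\theta+X_j)$.

Define
$$\widehat e(x)=\frac1N\sum_je(x+X_j),\qquad \Phi(x)=\mathbb E\,\widehat e(x).$$
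We have $\int|\varphi'|=1/R$, and $\varphi'$ has total variation $1/R^2$. Consequently $|\Phi'|\le2\delta/R$, and $\Phi'$ is Lipschitz with constant $2\delta/R^2$. Put $\lambda'=\lambda+\Phi'(0)$.

For fixed $x$, Hoeffding's inequality gives
$$\Pr\bigl(|\widehat e(x)-\Phi(x)|>\delta/R^2\bigr)\le2\exp(-m^2/8).$$
Apply this on a grid of mesh at most $\delta/R^2$ in $[-10,10]$, with $2^{O(m)}$ points. The function $\lambda x+\widehat e(x)$ is nondecreasing there, and $\lambda x+\Phi(x)$ is 2-Lipschitz. Thus, with probability at least $1-2^{-m}$, we have $|\widehat e-\Phi|\le3\delta/R^2$ on the whole interval. Simultaneously for all $\theta,\theta'\in[-10,10]$, it follows that
$$\frac1N\sum_j\bigl(q(\theta+X_j)-q(\theta'+X_j)\bigr)=\lambda'(\theta-\theta')+O(\delta/R^2). \tag{4}$$

Any race with the reference coins off can be brought into $[-2,2]$ by turning on tare coins of one sign until its outcome changes. For (a), do this for a race of $\iota$ without using the coin to be measured. Then apply (4) with that coin off and on.

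For (b), let $\theta_1,\theta_2,\theta_{12}$ be the values of a race under its three wire choices, with the reference coins off. Since the dependence on wires is affine, $\theta_1+\theta_2-\theta_{12}$ equals $\Delta_u-\Delta_\rho$ with all wires at 0. The reverse flip similarly gives $-\Delta_u-\Delta_\rho$, because $\Delta_\rho$ does not depend on the machine.

Hence $\Delta_u$ is a combination of six race values with coefficients $\pm1/2$ summing to zero. Bring each race into $[-2,2]$, apply (4), and correct for the tare coins using (a). This gives $\lambda'\Delta_u$ within $O(\Theta\delta)$. Finally, $U_r$ is the change caused by raising $r$ in the zero state, and $U_r+J_{rt}$ is the change when only $t$ is already raised. □

### 4.3. Proof of Theorem 1

The program performs rounds $g=g_0,\ldots,m-1$. At the start of round $g$ we maintain two properties:

1. Ruler $g$ is calibrated with a unit $\lambda_g$ satisfying $|\lambda_g-1|\le\sum_{g_0\le j<g}\delta_j\le2\delta_{g_0}$.
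2. The program has a solver for length $C(g+1)$ that costs $\mathrm{poly}(m)$ operations per call.

Choose $A_0$ so large that $2^{g_0/4}$ dominates the polynomial factors in the estimates below. None of these factors depends on $A_0$.

Initially, binary expansion calibrates ruler $g_0$ with unit 1, since its error $O(n^{-2})$ is below $\delta_{g_0}/4$ for small $\varepsilon$. The program serves as its own first solver, because $2^{C(g_0+1)}=\mathrm{poly}(m)$.

In round $g$, apply Proposition 6 and put $\lambda_{g+1}=\lambda'$. All values below are multiplied by this unit.

*Step 1: calibrate ruler $g+1$.* Measure its coins. The reading of a random coin $v$ determines $\lfloor2^{k(g+1)}v\rfloor$ unless $v$ is within $O(\delta_g/R^2)$ of a multiple of $2^{-k(g+1)}$. The probability that this happens to any of the $M$ coins is $O(M^2/R^2)=O(m^{-2})$.

Given a target $i\delta_{g+1}$, first approximate it by the nearest integer using the fixed coins. Their readings give a residual of absolute value less than 1, with error
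$$5R\cdot O(\delta_g/R^2)\le\delta_{g+1}/10.$$
Proposition 5, with parameter $g+1$, approximates the residual within another $\delta_{g+1}/10$. This establishes (3) for the next ruler.

*Step 2: tune machine $g+1$.* Take the polynomial $\mathcal E$ of Proposition 4 for $T=2^{C(g+2)}\mathrm{poly}(m)$. The coefficients of $2^{-2Cg}\mathcal E$ have absolute value at most 1. We make the coefficients in (2) approximate them, setting the quadratic banks first and the linear banks afterwards.

For each bank, Proposition 6(b) measures the current coefficients and, by subtraction, all coin values. Put $g'=\lfloor g/2\rfloor$. The readings determine $\lfloor2^{kg'}v\rfloor$ for all random coins of the machine, except with probability $\mathrm{poly}(m)2^{-kg/2}$. The fixed coins bring the residual below 1. Proposition 5, with parameter $g'$, then leaves a total error of at most
$$\mathrm{poly}(m)2^{-kg'}\le\mathrm{poly}(m)2^{-3Cg}<2^{-2Cg}/10.$$
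A proper flip involves at most three coefficients. The margins in Proposition 4 are therefore preserved. Loading, running and reading this machine gives a solver for length $C(g+2)$.

*Independence.* Consider the ideal process in which all solver answers are correct and all roundings of random coins are the true roundings. The actual process agrees with it until the first failure.

In the ideal process, the subsets and values $t_i$ of ruler $g$, and the units $\lambda_g,\lambda_{g+1}$, depend only on the following data: the narrow flows, $\theta_0$, the rulers of index at most $g$, and the dither pairs of index less than $g$. This follows by induction, because rulers are measured only through $\iota$.

These data are independent of the dither pairs of index $g$, and of the random coins of ruler $g+1$ and machine $g+1$. This justifies each use of Propositions 5 and 6 and each rounding estimate. Summing over rounds and banks, and including the total variation error of Section 3.1, the failure probability is $O(1/m)$.

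*The long run.* After the last round, give machine $m$ a list of $m$ zeros, with target 1 and tolerance 1. There is no solution, so $\mathcal T$ examines all $2^m$ subsets. The machine makes at least $2^m$ flips.

The program uses $\mathrm{poly}(m)$ operations, since a run counts as one. By Proposition 3 the construction has $\mathrm{poly}(m)$ facilities, which is at most $n$ for small enough $\varepsilon$. Apply Proposition 2 with $H=H_0+H_1$. The entries of $W^0+\xi$ are independent and uniform on polynomially bounded intervals of length at least $2n^{-5}$. A common shift and scaling puts them in $[0,1]$, with lengths at least $n^{-A}$. □

The last run can also perform other computations.

**Corollary 1.** *From a quantified Boolean formula of length $m$, one can compute in polynomial time intervals of inverse polynomial length for an instance with $n=\mathrm{poly}(m)$ unit-length facilities, together with three facilities $u,z,z'$. With probability $1-O(1/m)$, from all but a fraction $40/n$ of the starts, best-improvement insertion search ends with $u$ between $z$ and $z'$ exactly when the formula is true.*

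**Proof.** Give $\mathcal T$ a second mode that evaluates formulas in $O(m^2)$ space and $2^m\mathrm{poly}(m)$ steps. Use this mode in the last run. Let $u$ be the event that records acceptance, and let $z,z'$ flank its right site. Once the experiment is complete, this event never moves again. □

## 5. Conclusions

Best-improvement insertion search for the SRFLP can need $2^{n^{\Omega(1)}}$ iterations even when all flows are independently perturbed and the start is random. A polynomial number of random restarts does not help in the sense of finishing the multi-start procedure, since its first run is already long with high probability. By Corollary 1, the perturbed search can even carry out arbitrary polynomial-space computations.

The result has limits. The exponent $\varepsilon$ is small, the perturbation intervals have unequal, inverse polynomial lengths, and the flows are real numbers compared exactly. Instances with small integer data, such as the usual benchmarks, always have polynomial descents. The proof also uses the best-improvement rule as its measuring device. It does not settle first-improvement search, interchange search, or random starts on identically distributed flows.

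## Appendix A. Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Replace the Turing machine by one that sweeps from cell 1 to cell $S$ and back, simulating one original step per round trip. It never changes cells 1 and 2, remembers the time modulo 3, and halts on arriving at cell 1 in one of two states. On each outward sweep it increments a binary counter on a second track, keeping the carry in its state.

Let $V$ be the counter value, including the pending carry. The time is $(2S-2)(V-1)$ plus the number of steps in the current round trip. Define a *head value* $h$ to consist of the state and the three symbols at and next to the head. With the head in cell $j$ and tape symbols $\sigma_i$, the time can then be written as
$$t=\psi_j(h)+\sum_{i\ne j}\chi_i(\sigma_i).$$
All terms are integers of size $O(ST)$, because counter digits that are never reached can be given weight zero.

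Group $G_j$ represents cell $j$. It has a switch for each head value, and switches $(\sigma,\mathrm L)$ and $(\sigma,\mathrm R)$ for a symbol left or right of the head. The zero state of a group is denoted by $\varnothing$. A proper flip empties a cell or fills an empty one. Add fixed virtual cells 0 and $S+1$ with tags L and R. The designated switches are the two halting head values in cell 1.

Say that $h^-$ *can precede* an adjacent head value $h$ if it moves toward $h$ and its transition agrees with the state of $h$ and with the symbols of their two cells. The time modulo 3 prevents two values from preceding each other.

Give tape values cost $-10\chi_j(\sigma)$, head values cost $-10\psi_j(h)$, and $\varnothing$ cost zero. Let $D=O(ST)$ be sufficiently large, and give adjacent pairs the costs below. Where a head $h$ is next to cell $i$, the symbol $\sigma$ is the one that $h$ records for that cell.

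| Adjacent pair | Cost |
|---|---|
| Two tape values with the same tag | $0$ |
| $h$ and a tape value with the recorded symbol and correct tag | $0$ |
| An L-value followed by $\varnothing$, or $\varnothing$ followed by an R-value | $D$ |
| $h$ and an empty cell $i$ into which it is about to move | $-D-10\chi_i(\sigma)-1$ |
| $h$ and any other adjacent empty cell $i$ | $-D-10\chi_i(\sigma)+5$ |
| $h$ and a value $h^-$ in cell $i$ that can precede it | $10\psi_i(h^-)-10\chi_i(\sigma)+8$ |
| Any other pair (*forbidden*) | $10D$ |

The total $\mathcal E$ has form (2). The configuration at time $t$ costs $-10t$. Emptying the cell ahead of its head changes the cost by $-1$. Emptying the other neighbor changes it by $+5$. Replacing a neighbor by a consistent predecessor changes it by $+8$.

A machine step is thus carried out by the following flips:

1. Empty the destination cell, gaining 1.
2. Fill it with the next head value, gaining 1.
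3. Empty the old head cell, gaining 3.
4. Fill that cell with the written symbol, gaining 5.

If the new head reverses direction, flip 3 gains 9 and also serves as flip 1 of the next step. Flip 4 is then omitted.

We check the alternatives. Emptying a tape cell that is not next to a head creates a forbidden pair. Emptying the only head costs about $2D$ or creates a forbidden pair. Emptying the newer of two heads undoes flip 2.

An empty cell can be filled without a forbidden pair only by the recorded tape value, by a predecessor, or, if it is ahead of the head, by the successor. The successor is unique, since the two neighbors determine it. The costs above show that only the intended filling improves.

The remaining possibility is to empty a tape cell next to a head. This improves only for the cell ahead of the newest head, and then gains 1. It is either flip 1 itself or competes with flip 3 or 4. The required margins follow. □

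**Proof of Proposition 5.** We write the proof for dimension $\kappa$. Let $Q(s)=[-s,s)^\kappa\cap\mathbb Z^\kappa$ and $s_\ell=2^{\ell g}$. A *kit of level $\ell\ge1$* consists of $Cg$ independent uniform points of $Q(2s_\ell)$. It is *good* if every point of $Q(s_\ell)$ is at distance less than $s_{\ell-1}$ from a subset sum.

We first show that a kit is good with probability at least $1-2^{-g}$, following the growth argument of Lueker (1998). Expose its points one at a time. Let $\Gamma$ be the set of points of $Q(s_\ell)$ at distance less than $s_{\ell-1}/2$ from a subset sum of the exposed points. Let $\alpha=|\Gamma|/|Q(s_\ell)|$.

Every point of $Q(s_\ell)$ has at least a fraction $\mu=2^{-(g+2)\kappa}$ of this cube at distance less than $s_{\ell-1}/2$. Thus $\alpha\ge\mu$ initially, and $\alpha>1-\mu$ implies that the kit is good.

For the next point $X$, each $\tau\in Q(s_\ell)\setminus\Gamma$ belongs to $\Gamma+X$ with probability $2^{-\kappa}\alpha$. The fraction of the cube gained in this way has mean $2^{-\kappa}\alpha(1-\alpha)$ and is at most $\min(\alpha,1-\alpha)$. With probability at least $2^{-\kappa-2}$, it is therefore at least $2^{-\kappa-2}\min(\alpha,1-\alpha)$. A number $O_\kappa(g)$ of such successes gives $\alpha>1-\mu$. Chernoff's inequality proves the claim for a constant $C$ depending only on $\kappa$.

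We now construct *items* of levels $k,k-1,\ldots,1$. Items of level $\ell$ will be sums of disjoint sets of rounded input vectors, independent and uniform on $Q(2s_\ell)$. At level $k$, retain the rounded inputs that lie in $Q(2s_k)$. A constant fraction is retained in expectation.

At each level, reserve one kit. If $\ell>1$, divide the other items into batches, each consisting of a kit and one further item $X$. Tile $Q(s_\ell)$ by translates of $Q(4s_{\ell-1})$. Discard the batch if $X\notin Q(s_\ell)$. Otherwise let $\tau$ be the center of its tile, and use the solver to find a subset sum $Y$ of the kit with $\|Y+\tau\|<s_{\ell-1}$. Keep $X+Y$ if it lies in $Q(2s_{\ell-1})$.

Given a good kit and the tile, $X+Y$ is uniform on a translate of $Q(4s_{\ell-1})$ that contains $Q(2s_{\ell-1})$. Hence a batch with a good kit succeeds with probability $4^{-\kappa}$, and its output is uniform. Different batches are independent.

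A union bound over kits and Chernoff's inequality show that, with probability $1-\mathrm{poly}(m)2^{-g}$, all kits are good and level $\ell$ has at least $m^{2\ell+2}$ items.

Given a rounded target in $Q(s_k)$, use the reserved kits in decreasing order of level. The kit of level $\ell$ leaves a residual of norm less than $s_{\ell-1}$, so the final integer residual is zero. The input sets used are disjoint. Undoing the rounding costs at most $(M+1)2^{-kg}$. □

## References

Angel, O., Bubeck, S., Peres, Y., & Wei, F. (2017). Local max-cut in smoothed polynomial time. *Proceedings of STOC 2017*. arXiv:1610.04807.

Chen, X., Guo, C., Vlatakis-Gkaragkounis, E.-V., & Yannakakis, M. (2023). Smoothed complexity of SWAP in local graph partitioning. arXiv:2305.15804.

Christ, M., & Yannakakis, M. (2023). The smoothed complexity of policy iteration for Markov decision processes. *Proceedings of STOC 2023*.

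Cohen, D. A., Cooper, M. C., Kaznatcheev, A., & Wallace, M. (2020). Steepest ascent can be exponential in bounded treewidth problems. *Operations Research Letters, 48*, 217–224.

Cottini, C., Gatti, E., & Svelto, V. (1963). A new method for analog to digital conversion. *Nuclear Instruments and Methods, 24*, 241–242.

Englert, M., Röglin, H., & Vöcking, B. (2014). Worst case and probabilistic analysis of the 2-Opt algorithm for the TSP. *Algorithmica, 68*, 190–264.

Heimann, S., Hoang, H. P., & Hougardy, S. (2026). Closing all-exp gaps in local search for the traveling salesman problem and maximum constraint assignment. arXiv:2610.31513.

Karmarkar, N., & Karp, R. M. (1982). *The differencing method of set partitioning*. Technical report, University of California, Berkeley.

Kaznatcheev, A., & van Marle, M. (2024). Exponential steepest ascent from valued constraint graphs of pathwidth four. arXiv:2405.12906.

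Kothari, R., & Ghosh, D. (2013). Tabu search for the single row facility layout problem using exhaustive 2-opt and insertion neighborhoods. *European Journal of Operational Research, 224*, 93–100.

Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms, 12*, 51–62.

Michel, L., & Scott, A. (2024). Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594.

Palubeckis, G. (2015). Fast local search for single row facility layout. *European Journal of Operational Research, 246*, 800–814.

Roughgarden, T. (2019). Beyond worst-case analysis. *Communications of the ACM, 62*(3), 88–96.

Schäffer, A. A., & Yannakakis, M. (1991). Simple local search problems that are hard to solve. *SIAM Journal on Computing, 20*, 56–87.

Spielman, D. A., & Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM, 51*, 385–463.
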